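# Capacity of Cell Assemblies for Lifelong Learning of Composable Associations

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Valiant's theory of composable associations an item is represented by a random set of neurons. Unlike one of Hebb's assemblies, such a set is no better interconnected than any other. We ask how much capacity is gained if the sets, and the wiring, can be chosen in advance in the best possible way.**

**Consider $N$ threshold neurons of degree $d$ that must recall each association in a fixed number $t\ge2$ of steps. The answer is governed by the *cohesion* $\Delta$ of the wiring, the largest number of synapses per neuron within a small set of neurons. For one-shot learning in which each synapse changes a bounded number of times, we show that the optimal capacity is**
$$\min\{Nd,\ d^{t+1}\Delta^{t-1}\}$$
**to within logarithmic factors. It is attained by a local Hebbian rule that makes no errors and changes each synapse at most once.**

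**Random graphs have bounded cohesion, so on them no choice of assemblies takes such learning beyond order $d^{t+1}$. At the other extreme, $\Delta=d$, the capacity is $\min\{Nd,d^{2t}\}$, and we show that no wiring, code or learning method does better. For two-step recall the optimum is therefore $\min\{Nd,d^4\}$, where Valiant's Expansive Mechanism is limited to $d^3$. Reaching it requires that the items be fitted to the wiring and that learning occur at the relay neurons.**

***Keywords*—neural computation; associations; cell assemblies; threshold networks; capacity**

## I. Introduction

An association is a subcircuit by which the firing of one set of neurons causes the firing of another. Valiant [V17] asked how many associations a sparse network can acquire, one at a time, if they are to be composable, so that the output of one can be the input of the next. On random graphs of degree $d$ he found that direct connections give capacity about $d^2$. His Expansive Mechanism inserts a layer of fixed relay neurons and gives about $d^3$, until this reaches the total number of synapses.

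These results rest on three choices. The wiring is random. The relay neurons do not learn. And the items are *arbsets*, random sets that he expressly distinguishes from the densely interconnected assemblies of Hebb [H49]. Our question is what these choices cost, particularly the last.

It is not clear that they cost anything. Any item may later have to be associated with any other, so the wiring cannot anticipate what will be learned. Connections inside an item also use up degree while carrying no information about associations. On the other hand, neurons that always fire together might share the synapses that record when they should fire.

We determine how far this sharing can go. Without it, each step of recall after the first multiplies the capacity by $d$. With it, each multiplies the capacity by $d\Delta$, where $\Delta$ measures the densest small subgraphs of the wiring. The upper bound holds for every choice of dissimilar items, including choices made after inspecting the graph. This is the main difficulty, since there is then no randomness in the items to exploit.

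## II. The Network Model

An *$(N,d)$-network*, with $d\ge2$, is a directed graph on $N$ neurons with no parallel edges and all indegrees and outdegrees at most $d$. It has a distinguished set $U$ of *basis* neurons. Its edges are *synapses*, and carry real weights of either sign.

In a recall, a set $X\subseteq U$, the *cue*, fires at time 0. A neuron fires at time $h+1$ if and only if the weights of its synapses from neurons firing at time $h$ sum to at least 1. The *output* is the set of basis neurons that fire at time $t$. The graph may have cycles. Note that a neuron can fire at time $h$ only if a walk of length $h$ leads to it from $X$.

Unless shown explicitly, dependence on $t$ and on a constant $\delta>0$ is absorbed in the asymptotic notation. A tilde hides powers of $\log N$.

## III. Relations to Previous Work

The closest work is [V17], from which we take the problem. Its upper bounds of order $d^2$ and $d^3$ (Corollaries 2.1 and 4.1 there) concern two particular mechanisms, with random items on random graphs. Our Theorem 2(a) is its counting bound, extended to real weights. Our learning rule is that of Willshaw nets [WBLH69].

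The idea of letting a column of neurons act as one well connected unit of an associative memory is due to earlier work on cortical models [FL98, JL07]. Modular networks are analyzed in [DB16], and Hopfield networks on general graphs in [LV15]. In [ELS14], connections within the target pattern are used to complete a partial recall. Assemblies that form within random graphs are studied in [PV19]. These papers analyze specified dynamics and learning rules. We know of no earlier tight bound at fixed recall time that ranges over all wirings and all representations.

Representations may be chosen freely when automata are simulated by threshold nets [ADO91, HH93], but the resource studied there is the number of neurons. In our bounds $d^{2t}$ and $d^{t+1}\Delta^{t-1}$ that number does not appear.

We use two standard techniques: counting the behaviors of a threshold circuit gate by gate [BH89], and orienting a sparse graph by a matching argument [H65].

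## IV. Codes and Cohesion

A *code of size $C$* is a family of *items* $Z_1,\dots,Z_C\subseteq U$ of a common size $r\ge1$, any two of which share at most $r/2$ neurons. The common size is the composability condition of [V17]. The value of $r$ is unrestricted.

**Definition 1** The *cohesion* of an $(N,d)$-network is the least positive integer $\Delta$ such that every set $S$ of at most $N/d^2$ neurons contains both ends of at most $\Delta|S|$ synapses.

Thus $1\le\Delta\le d$. Cohesion measures how much an assembly can be interconnected in the given wiring.

## V. Associations

A setting of the weights *realizes* $i\to j$ if the output on cue $Z_i$ differs from $Z_j$ in at most $r/8$ neurons. It realizes a permutation $\pi$ of $\{1,\dots,C\}$ if it realizes $i\to\pi(i)$ for all $i$. The tolerance $r/8$ serves only to strengthen the upper bounds. Our mechanism will be exact, so its associations can be chained to any depth.

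The network and the code are fixed before $\pi$ is known. We use two notions of capacity, of which the first places no restriction on learning.

**Definition 2** A code is *realizable* if at least half of all permutations are each realized by some setting of the weights.

**Definition 3** A code is *learnable with wear $\lambda\ge1$* if there is a procedure, possibly randomized, with the following properties. It starts from weights that do not depend on $\pi$. It is shown the pairs $(i,\pi(i))$ of a uniformly random permutation in uniformly random order, and may change weights after each. Then (A) with probability at least $\frac12$, after every presentation all the pairs shown so far are realized, and (B) for each synapse, the expected number of presentations that change its weight is at most $\lambda$.

A learnable code is realizable. The procedure need not be local or efficient, and may remember everything it has seen. Both mechanisms of [V17] change each synapse at most once.

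## VI. The Convergent Mechanism

The Expansive Mechanism spreads a cue through fixed synapses and learns at the last step. Our mechanism learns at the first step, and then gathers the result through fixed synapses in a way that lets many neurons share it. Its parameters are positive integers $n,d,D,b$ and $t\ge2$.

There are $t$ layers $V_1,\dots,V_t$ of $n$ neurons each, and $U=V_t$. Layer $V_h$ is divided into *groups* of $b^{h-1}$ neurons. The groups of $V_t$ are called *columns*. They have size $s=b^{t-1}$, and there are $m=n/s$ of them. In each relay layer $V_h$, $h<t$, the groups are divided equally among $D$ *sheets*, numbered $1,\dots,D$.

For $h+1<t$, each group of $V_{h+1}$ draws $D$ *parents*, with replacement, from the groups of $V_h$ in its own sheet. Each column draws one parent from each sheet of $V_{t-1}$. All random choices are uniform and independent. There are three kinds of synapses.

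1. *Fixed.* For each draw, each neuron of the child group receives a synapse from a randomly chosen neuron of the parent. Repeated synapses are merged. The weight is $1/k$ if the child is a column, and 1 otherwise.
2. *Plastic.* Each synapse from $V_t$ to $V_1$ is present with probability $d/n$. Its initial weight is 0.
3. *Teaching.* Each fixed synapse has a companion in the reverse direction. This has weight 0 and only passes on a teaching signal. If it coincides with a plastic synapse, that synapse serves both purposes.

Each item is the union of $\rho$ distinct random columns, so that $r=\rho s$. The values of $\rho$ and $k$ are given in the next section.

The *field* $B(u)\subseteq V_1$ of a group $u$ is $u$ itself if $u$ lies in $V_1$, and otherwise is the union of the fields of its parents. The field $B(Z)$ of an item is the union of the fields of its columns. The fields of the $D$ parents of a column $c$ are its *blocks*. They lie in different sheets, so they partition $B(c)$, and each has size at most $D^{t-2}$.

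To learn $i\to j$, the neurons of $Z_j$ emit a teaching signal, which in $t-1$ steps reaches exactly the part $B(Z_j)$ of $V_1$. Then $Z_i$ fires, and *each neuron of $B(Z_j)$ sets to 1 every plastic synapse it receives from a firing neuron.*

In a recall, only $V_h$ is active at time $h$, for $1\le h\le t$. By induction, the neurons of a relay group fire together, and do so exactly when some neuron of its field fired at time 1. Hence *a column fires at time $t$ exactly when at least $k$ of its blocks contain a neuron that fired at time 1.*

## VII. Relations Among $n,d,D,b,r,k$ for the Convergent Mechanism

We assume that $Db^{t-1}$ divides $n$ and that
$$n^\delta\le D\le d,\qquad b\le \frac{D}{\ln^2 n},\qquad d(Db)^{t-1}\le n. \tag{1}$$
The last condition says that $m\ge dD^{t-1}$. Set
$$\varepsilon=\frac{2^{-t}}6,\quad L=\frac{36\ln n}{\varepsilon},\quad \rho=\Big\lceil\frac{Lm}{dD^{t-1}}\Big\rceil,\quad \mu=\frac{\rho\, dD^{t-1}}m,\quad k=6\varepsilon\mu .$$
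Then $\rho\ge L$ and $L\le\mu\le2L$. Here $\mu=rD^{t-1}d/n$ is the expected number of plastic synapses from an item to a set of $D^{t-1}$ neurons of $V_1$. The number of items will be
$$C=\Big\lfloor\frac{\varepsilon m^2}{4\rho^2}\Big(\frac b{2D}\Big)^{t-1}\Big\rfloor=\Theta\Big(\frac{d^2(Db)^{t-1}}{\log^2n}\Big). \tag{2}$$
In particular $C\le nd\le n^2$.

Informally, an association uses about $\mu$ synapses for each column of its target, rather than for each neuron. The capacity therefore exceeds the default estimate $nd/(rk)$ of [V17] by a factor of order $s$.

## VIII. Summary of Our Results

Let $t\ge2$ be fixed and $N^\delta\le d\le N^{1-\delta}$. First we have the optimum over all networks (Corollary 1.1 and Theorem 2).

(I) *The largest code realizable on any $(N,d)$-network has size $\tilde\Theta(\min\{Nd,d^{2t}\})$. This size is learnable with wear 1.*

With two steps, capacity $\tilde\Theta(Nd)$ is thus available for $d\ge N^{1/3}$, where the Expansive Mechanism needs $d$ to be about $N^{1/2}$ or more. At $d=N^{1/3}$ the capacity rises from about $N$ to about $N^{4/3}$.

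Next we have the dependence on cohesion (Corollary 1.1, Theorems 2(a) and 4).

(II) *For $\log^2N\le\Delta\le d$, the largest code learnable with bounded wear on any $(N,d)$-network of cohesion at most $\Delta$ has size $\tilde\Theta(\min\{Nd,d^{t+1}\Delta^{t-1}\})$.*

Finally, each of the three choices described in the Introduction forfeits the gain on its own.

(III) *On a random graph, with high probability, every code learnable with wear $\lambda$ has size $O(\lambda d^{t+1})$* (Corollary 4.1).

(IV) *If only the last step of recall depends on what is learned, then on every wiring every realizable code has size $\tilde O(d^{t+1})$* (Theorem 2(c)).

(V) *If the items are random subsets, of density at most $\frac12$, of a basis of $\Omega(N)$ neurons, then on every wiring the capacity is $\tilde O(d^{t+1})$* (Theorem 3).

## IX. Some Combinatorial Inequalities

The following Chernoff bounds are standard. Their extension to sampling without replacement is due to Hoeffding [H63].

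**Proposition 1** *Let $S$ be a sum of independent variables in $[0,1]$, or the sum of a sample drawn without replacement from a list of numbers in $[0,1]$. If $\mathbb ES\le\nu$ then:*

*(i) $\mathbb Ee^{\theta S}\le\exp(\nu(e^\theta-1))$ for $\theta\ge0$.*

*(ii) $\Pr[S\ge x]\le(e\nu/x)^x$ for $x\ge\nu$. This is at most $2^{-x}$ if $x\ge6\nu$.*

*(iii) $\Pr[S\ge(1+\eta)\nu]\le e^{-\eta^2\nu/3}$ for $0<\eta\le1$.*

*If instead $\mathbb ES\ge\nu$ then (iv) $\Pr[S\le\nu/2]\le e^{-\nu/8}$.*

**Proposition 2** *Let $A$ and $B$ range over the nonempty subsets of two sets of size at most $n$. Suppose each $M(A,B)$ is a sum of independent indicator variables. Then with probability $1-o(1)$, for all $A,B$,*
$$M(A,B)\le6\,\mathbb EM(A,B)+3(|A|+|B|)\log_2n .$$

**Proof** By Proposition 1(ii) a given pair fails with probability at most $n^{-3(|A|+|B|)}$. The sum over all pairs is at most $(\sum_{a\ge1}n^{-2a})^2$. ∎

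**Proposition 3** *Fix at most $C$ cues in an $(N,d)$-network, and let the weights vary.*

*(i) The tuple of outputs takes at most $(C+1)^{tNd}$ values.*

*(ii) The set of cues on which a given neuron $y$ fires at time $t$ takes at most $(C+1)^{2d^t}$ values. It takes at most $(C+1)^d$ values if the firing at time $t-1$ is fixed for each cue. Both counts include the empty set.*

**Proof** The halfspaces $\{x\in\mathbb R^d:w\cdot x\ge1\}$ have VC dimension at most $d$. By Sauer's lemma [S72] they induce at most $(C+1)^d$ subsets of any $C$ points. So once the inputs to a neuron at a given time are known for every cue, its responses have at most $(C+1)^d$ possibilities. We multiply these bounds in order of time. In (i) there are $tN$ pairs of a neuron and a time. In (ii) at most $1+d+\dots+d^{t-1}\le2d^{t-1}$ such pairs affect $y$. ∎

**Proposition 4** *In an $(N,d)$-network of cohesion $\Delta$, let $\sigma=\max\{1,\lfloor N/(2d^2)\rfloor\}$. For any set $B$ of neurons, the synapses into $B$ can be colored red and blue so that each neuron receives at most $\Delta$ red synapses and sends at most $2\Delta\lceil|B|/\sigma\rceil$ blue ones.*

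**Proof** By splitting $B$ into parts we may assume $|B|\le\sigma$. If $\sigma=1$, color everything blue. Otherwise $2\sigma\le N/d^2$.

Take any nonempty set of synapses into $B$, with set of tails $A$ and set of heads $B'$. Cut $A$ into $\lceil|A|/|B'|\rceil$ pieces of size at most $|B'|$, and apply Definition 1 to the union of each piece with $B'$. The number of these synapses is then at most
$$\Delta|A|+\Delta|B'|\big\lceil|A|/|B'|\big\rceil\le2\Delta|A|+\Delta|B'|.$$
By Hall's theorem, each synapse into $B$ can be assigned to its tail or its head so that no neuron is assigned more than $2\Delta$ as a tail or more than $\Delta$ as a head. Color the former blue and the latter red. ∎

## X. Realizing Associations by the Convergent Mechanism: Possibilities

**Theorem 1** *Assume (1), let $C$ be given by (2), and fix any permutation $\pi$. With probability $1-o(1)$, uniformly in $\pi$, the construction gives a $(tn,5d)$-network and a code such that, for every order of presentation and at every stage after $i\to\pi(i)$ has been presented:*

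*(a) the cue $Z_i$ fires every column of $Z_{\pi(i)}$, and*

*(b) it fires no other column.*

*Further, (c) every set $S$ of at most $2tn/d^2$ neurons spans $O(b\log n)|S|$ synapses.*

**Proof** We first show that each of the following fails with probability $n^{-\omega(1)}$.

(F1) *Every group is drawn as a parent at most $2D/b$ times.* The number of times is binomial with mean $D/b\ge\ln^2n$, so Proposition 1(iii) applies.

(F2) *All degrees are at most $5d$.* Each draw of a group of $V_h$ brings $b^h$ neurons, each of which picks a given member with probability $b^{1-h}$. Given (F1), a neuron therefore sends at most $2D$ fixed synapses in expectation, and at most $3D$ by Proposition 1(iii). It receives at most $D$. Likewise its plastic degrees are at most $2d$. Adding the teaching synapses gives at most $2d+3D$ in $V_1$ and $V_t$, and at most $4D$ elsewhere.

(F3) *Every block has size at least $(D/2)^{t-2}$.* Expose the ancestors of a group of $V_{t-1}$ layer by layer. Suppose it has $q\le D^{t-2-h}$ ancestors in $V_{h+1}$. They make $qD$ draws from $n/(Db^{h-1})$ groups. Whatever the earlier draws, each repeats one of them with probability at most $D^{t-h}b^{h-1}/n\le1/d$. So half or more are repeats with probability at most $2^{qD}d^{-qD/2}\le(4/d)^{D/2}$.

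(F4) *Any two items share at most $\varepsilon\rho$ columns.* By Proposition 1(ii) a pair fails with probability at most $(e\rho/(\varepsilon m))^{\varepsilon\rho}$. Here $\rho/m\le2L/d$ and $\varepsilon\rho\ge36\ln n$. In particular, the items form a code.

Weights only increase. It is therefore enough to prove (a) when only $i\to\pi(i)$ has been learned, and (b) when all the associations have been. There are at most $n^3$ pairs of an index $i$ and a column $c$. We show that each pair fails with probability $O(n^{-6})$.

(A) Condition on the items and parents, with (F3) holding and $c$ in $Z_{\pi(i)}$. Every plastic synapse from $Z_i$ to $B(c)$ has weight 1. Each block of $c$ receives such a synapse, independently of the other blocks, with probability at least
$$1-\exp\!\big(-r(D/2)^{t-2}d/n\big)=1-e^{-4k/D}\ge 2k/D .$$
By Proposition 1(iv), fewer than $k$ blocks do so with probability at most $e^{-k/4}\le n^{-6}$.

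(B) Say that the association $i'\to\pi(i')$ *marks* the pair $(a,v)$ if $a$ is a column of $Z_{i'}$ and $v\in B(Z_{\pi(i')})$. A plastic synapse from $a$ to $v$ has weight 1 only if $(a,v)$ is marked. Call the pair *relevant* if $a$ is in $Z_i$ and $v\in B(c)$. We divide the associations into three classes. We show that when $c$ is not in $Z_{\pi(i)}$, each class marks at most $\varepsilon\rho D^{t-1}$ relevant pairs, apart from an event of probability $O(n^{-6})$.

*The association with $i'=i$.* Condition on the items, with $c$ not in $Z_{\pi(i)}$, and on all draws except those made by $c$. We may assume that the draws made by relay groups obey (F1). The set $B(Z_{\pi(i)})$ is now fixed, and has at most $\rho D^{t-2}$ neurons in each sheet. Each such neuron lies in the fields of at most $(2D/b)^{t-2}$ of the $n/(Db^{t-2})$ groups of $V_{t-1}$ in its sheet.

For each block of $c$, divide the size of its intersection with $B(Z_{\pi(i)})$ by $D^{t-2}$. This gives $D$ independent variables in $[0,1]$, each with mean at most
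$$2^{t-2}\rho D^{t-1}/n=2^{t-2}\mu/(sd)=o(1).$$
By Proposition 1(ii), $|B(c)\cap B(Z_{\pi(i)})|\le\varepsilon D^{t-1}$ except with probability $2^{-\varepsilon D}$. Multiplying by the $\rho$ choices of $a$ gives the claim.

*The association with $\pi(i')=i$, if $i'\ne i$.* Here $a$ must lie in both $Z_i$ and $Z_{i'}$, so the claim follows from (F4).

*The remaining associations.* These do not involve $Z_i$. Condition now only on the parents, with (F1) holding. A neuron of $V_1$ lies in the fields of at most $(2D/b)^{t-1}$ columns. Hence
$$W=\sum_{j\ne i}\frac{|B(c)\cap B(Z_j)|}{D^{t-1}}$$
is a sum of independent variables in $[0,1]$, and by (2) its mean is at most $C(2D/b)^{t-1}\rho/m\le\varepsilon m/(4\rho)$. Since $m/\rho\ge d/(2L)$, Proposition 1(iii) gives $W\le\varepsilon m/(2\rho)$ except with probability $n^{-\omega(1)}$.

Fix all the items other than $Z_i$ so that this holds. For each column $a$, let $w_a\in[0,1]$ be the number of $v\in B(c)$ for which this class marks $(a,v)$, divided by $D^{t-1}$. Each cue has $\rho$ columns, so $\sum_aw_a\le\rho W\le\varepsilon m/2$. The item $Z_i$ is still a uniform sample of $\rho$ columns. By Proposition 1(iii), the sum of $w_a$ over this sample exceeds $\varepsilon\rho$ with probability at most $e^{-\varepsilon\rho/6}\le n^{-6}$. This proves the claim for the third class.

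We may thus assume that at most $3\varepsilon\rho D^{t-1}$ relevant pairs are marked. The plastic synapses are independent of the marks. So the number of synapses of weight 1 from $Z_i$ to $B(c)$ is binomial, with mean at most
$$3\varepsilon\rho D^{t-1}\cdot sd/n=3\varepsilon\mu=k/2 .$$
Column $c$ can fire only if this number is at least $k$, which has probability at most $e^{-k/6}\le n^{-6}$.

(C) Fix $h<t$. For sets $A'$ and $B'$ of groups of $V_h$ and $V_{h+1}$, let $M(A',B')$ count the draws made by $B'$ that fall in $A'$. Its mean is at most $D^2b^{h-1}|A'||B'|/n$. Fix parents for which Proposition 2 holds for $M$.

Let $A\subseteq V_h$ and $B\subseteq V_{h+1}$ be sets of neurons. Form random sets $A',B'$ by including each group independently, with probability equal to the fraction of its neurons that lie in $A$ or $B$ respectively. Then $\mathbb E|A'|=|A|/b^{h-1}$ and $\mathbb E|B'|=|B|/b^h$. The number of fixed synapses from $A$ to $B$, before merging, is a sum of independent indicators with mean
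$$b^h\,\mathbb E_{A',B'}M(A',B')\le\frac{6D^2|A||B|}n+3(b|A|+|B|)\log_2n .$$
If $|B|\le2tn/d^2$ the first term is at most $12t|A|$. A second application of Proposition 2 shows that, for all such $A,B$ at once, the number of these synapses is $O(b\log n)(|A|+|B|)$.

For $A\subseteq V_t$ and $B\subseteq V_1$ the number of plastic synapses has mean $d|A||B|/n$, and Proposition 2 gives the same bound directly. Summing over the layers, and doubling to allow for teaching synapses, gives (c). ∎

**Corollary 1.1** *Let $t\ge2$, $N^\delta\le d\le N^{1-\delta}$ and $1\le\Delta\le d$. There is an $(N,d)$-network of cohesion $O(\Delta\log N)$ with a code of size*
$$\Omega\big(\min\{Nd,\ d^{t+1}\Delta^{t-1}\}/\log^{2t}N\big)$$
*that is learnable with wear 1 and exact recall.*

**Proof** Put $d_0=\lfloor d/5\rfloor$ and $P=(N/(2td_0))^{1/(t-1)}$, and take
$$D=\min\{d_0,\lfloor P\rfloor\},\qquad b=\big\lfloor\min\{\Delta,\ D/\ln^2N,\ P/D\}\big\rfloor .$$
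Let $n$ be the largest multiple of $Db^{t-1}$ not exceeding $N/t$. Then $n\ge N/(2t)\ge d_0(Db)^{t-1}$, so (1) holds with $d_0$ in place of $d$ and a smaller $\delta$. Also $Db=\Omega(\min\{P,d\Delta\}/\log^2N)$, so (2) gives the stated size.

Add isolated neurons to make $N$ in all. Since $N/d^2\le2tn/d_0^2$, part (c) bounds the cohesion. By averaging over $\pi$, some one choice of network and code satisfies the conclusions of the Theorem for at least half of all permutations. ∎

**Corollary 1.2** *For any positive integer $\kappa\le(\log N)^{O(1)}$, size $\tilde\Omega(\min\{Nd,d^{2t}\})$ is learnable with wear 1 and all weights in $[0,1/\kappa]$.*

**Proof** Apply Corollary 1.1 with $\lfloor N/\kappa\rfloor$ neurons, and with degree and $\Delta$ both $\lfloor d/\kappa\rfloor$. Replace each neuron by $\kappa$ copies, and each synapse of weight $w$ by all $\kappa^2$ synapses between the copies, each of weight $w/\kappa$. Every copy behaves as its original did. ∎

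## XI. Realizing Associations on Any Wiring: Limitations

**Theorem 2** *If a code of size $C\ge16$ is realizable on an $(N,d)$-network, then*

*(a) $C\le2tNd$, and*

*(b) $C\le512\,d^{2t}\ln(C+1)$.*

*If the realizing weights are such that, on each cue, the firing at time $t-1$ does not depend on $\pi$, then*

*(c) $C\le256\,d^{t+1}\ln(C+1)$.*

**Proof** (A) Two items differ in at least $r$ neurons, so no output is within $r/8$ of both. Different permutations therefore need different tuples of outputs. Proposition 3(i) gives $C!/2\le(C+1)^{tNd}$. Since $C!/2\ge(C+1)^{C/2}$ for $C\ge16$, (a) follows.

(B) For a basis neuron $y$, let $f_y$ be the fraction of items that contain $y$. Let $\varphi_y$ be the fraction of items that *reach* $y$, meaning that a walk of length $t$ leads from the item to $y$. Then
$$\sum_yf_y=r,\qquad\sum_y\varphi_y\le rd^t .$$
Let $\mathcal O_y$ consist of the empty set and all sets of cues on which $y$ can be made to fire. By Proposition 3(ii), $|\mathcal O_y|\le e^H$, where $H=2d^t\ln(C+1)$ for (b) and $H=d\ln(C+1)$ for (c).

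For a uniformly random $\pi$ define
$$a_y(O)=|\{i\in O:y\in Z_{\pi(i)}\}|-\tfrac87f_y|O|,\qquad a_y^*=\max_{O\in\mathcal O_y}a_y(O)\ge0 .$$
This measures how far the firing of $y$ can agree with $\pi$ beyond chance. We bound its mean in two ways.

First, $e^{1/4}-1\le\frac27$, so Proposition 1(i) gives $\mathbb Ee^{a_y(O)/4}\le1$ for each $O$. Summing over $O$ and using Jensen's inequality gives $\mathbb Ea_y^*\le4H$. Second, $y$ fires only on cues that reach it, so $\mathbb Ea_y^*\le C\varphi_yf_y$. Taking the geometric mean and applying the Cauchy–Schwarz inequality,
$$\mathbb E\sum_ya_y^*\le2\sqrt{HC}\sum_y\sqrt{\varphi_yf_y}\le2r\sqrt{HCd^t}. \tag{3}$$

Now suppose $\pi$ is realized, with output $F_i$ on cue $Z_i$. Evaluating each $a_y$ at the set of cues on which $y$ then fires gives
$$\sum_ya_y^*\ge\sum_i\Big(|F_i\cap Z_{\pi(i)}|-\tfrac87\sum_{y\in F_i}f_y\Big).$$
For every item, $\sum_{y\in Z_j}f_y=\frac1C\sum_{j'}|Z_j\cap Z_{j'}|\le\frac r2+\frac r{2C}$. Each of the at most $r/8$ errors in $F_i$ lowers the $i$th term by at most $\frac87$. That term is therefore at least
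$$r-\tfrac87\Big(\frac r2+\frac r{2C}+\frac r8\Big)\ge\frac r4 .$$
At least half of all $\pi$ are realized, so the left side of (3) is at least $Cr/8$. Hence $C\le256Hd^t$, which gives (b) and (c). ∎

For items chosen without regard to the wiring, a direct count gives a stronger bound.

**Theorem 3** *Fix an $(N,d)$-network with $n$ basis neurons. Let $Z_1,\dots,Z_C$, with $C\ge8$, be independent uniform $r$-subsets of the basis, where $r\le n/2$. Suppose that with probability at least $\frac12$, over the items and a uniform $\pi$, some weights realize $\pi$. Then $C=O(\frac Nn\,d^{t+1}\log C)$.*

**Proof** A random permutation has one fixed point on average, so at most a quarter of all permutations have more than $C/2$. Hence some $\pi$ with at most $C/2$ fixed points is realized with probability at least $\frac14$. Taking alternate elements of its cycles gives a set $I$ with $|I|\ge C/6$ and $I\cap\pi(I)=\emptyset$. Given the cues $Z_i$, $i\in I$, their targets are independent and uniform.

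A cue reaches at most $rd^t$ neurons, and these must include $\frac78$ of its target. Markov's inequality gives $\frac14\le\frac87rd^t/n$, so $r\ge n/(5d^t)$.

A set within $r/8$ of a target has size at most $9r/8\le9n/16$. By Proposition 1(iii), a fixed set of this size contains $\frac78$ of a random target with probability at most $e^{-r/18}$. Proposition 3(i) now gives $\frac14\le(C+1)^{tNd}e^{-rC/108}$. Thus $rC=O(Nd\log C)$, and the bound on $r$ completes the proof. ∎

## XII. Realizing Associations on Wiring of Low Cohesion: Limitations

The count in Theorem 3 is not available for chosen items, since a target can then be described in $\log_2C$ bits however large it is. Instead we assign prices to the synapses, with bounded total, and show that a typical association must change synapses of substantial price.

**Theorem 4** *If a code of size $C$ is learnable with wear $\lambda$ on an $(N,d)$-network of cohesion $\Delta$, with recall time $t\ge1$, then*
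$$C\le2^{O(t)}\,\lambda\,d^{t+1}\Delta^{t-1},$$
*where the implied constant is absolute.*

**Proof** Put $K=N/(rd)$.

(A) *Classifying the walks into a target.* Let $T$ be any set of at most $2r$ neurons. For each $h$ with $0\le h<t$ we construct $2^h$ relations of *level* $h$. Together they contain every pair $(v,y)$ such that $y\in T$ and a walk of length $h$ leads from $v$ to $y$. Each relation comes with numbers $\alpha$ and $g$ such that every $y$ is related to at most $\alpha$ neurons $v$, every $v$ is related to at most $g$ neurons $y$, and
$$\alpha=d^a\Delta^{h-a}\ \text{ for some } 0\le a\le h,\qquad g\cdot\min\{\alpha,K\}\le(18d\Delta)^h. \tag{4}$$
We call $(h,a)$ the *type* of the relation.

At level 0 take the identity on $T$, with $\alpha=g=1$. Given a relation $R$, let $B$ be the set of neurons $v$ that occur in it, so that $|B|\le2r\alpha$. Color the synapses into $B$ by Proposition 4. For each color, form the relation of all $(u,y)$ such that some synapse $(u,v)$ of that color has $(v,y)\in R$. The relations so formed cover all walks of length $h+1$.

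For red we multiply $\alpha$ by $\Delta$ and $g$ by $d$, which preserves (4). For blue we multiply $\alpha$ by $d$. Since $\sigma\ge N/(4d^2)$ we have $|B|/\sigma\le8d\alpha/K$, so we may multiply $g$ by
$$\min\{d,\ 2\Delta(1+8d\alpha/K)\}.$$
If $\alpha\ge K$, the product in (4) grows by a factor of at most $d$. If $\alpha<K$, it grows by a factor of at most
$$\min\{d,K/\alpha\}\cdot2\Delta(1+8d\alpha/K)\le18d\Delta .$$
This proves (4). There are fewer than $2^t$ relations in all.

(B) *Prices.* Let $\varphi_\ell(u)$ be the fraction of items from which a walk of length $\ell$ leads to $u$. Then $\sum_u\varphi_\ell(u)\le rd^\ell$. For each type $(h,a)$, with $\alpha=d^a\Delta^{h-a}$, define
$$E_{h,a}=\Big\{\text{synapses }(u,v):\ \varphi_{t-h-1}(u)\ge\frac1{2^{t+5}d\alpha}\Big\}.$$
These sets depend only on the network and the code, and not on $T$.

Counting the possible tails $u$ gives $|E_{h,a}|\le2^{t+5}rd^{t-h+1}\alpha$. Also $|E_{h,a}|\le Nd=rd^2K\le rd^{t-h+1}K$. By (4), every relation of type $(h,a)$ therefore satisfies
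$$g\,|E_{h,a}|\le r\Lambda,\qquad\text{where }\ \Lambda=2^{t+5}18^{t-1}d^{t+1}\Delta^{t-1}. \tag{5}$$
The *price* of a set $S$ of synapses is
$$p(S)=\sum_{h,a}\frac{|S\cap E_{h,a}|}{|E_{h,a}|},$$
with empty sets $E_{h,a}$ omitted. Price is additive, and all the synapses together have price at most $t^2$. Put $\beta=1/(2^{t+1}\Lambda)$.

(C) *Changing a target is expensive.* We claim that for any $j\ne j'$ the following holds for all but $C/4$ indices $i$:

> If weights $w$ realize $i\to j$ and weights $w'$ realize $i\to j'$, then the set $S$ of synapses on which they differ has $p(S)\ge\beta$.

Let $T$ be the symmetric difference of $Z_j$ and $Z_{j'}$, so that $r\le|T|\le2r$, and apply (A). Call $y\in T$ *exceptional for $i$* if there are a relation $R$, of type $(h,a)$ say, and a synapse $(u,v)\notin E_{h,a}$, such that $(v,y)\in R$ and a walk of length $t-h-1$ leads from $Z_i$ to $u$.

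For fixed $y$ and $R$ there are at most $d\alpha$ candidate synapses. By the definition of $E_{h,a}$, each qualifies for at most a fraction $1/(2^{t+5}d\alpha)$ of the indices $i$. So each $y$ is exceptional for at most $\frac1{32}$ of the indices, and an average index has at most $r/16$ exceptional neurons. By Markov's inequality, all but $C/4$ indices have at most $r/4$. Fix such an $i$.

Run the network on cue $Z_i$ under $w$ and under $w'$. The two outputs differ on at least $|T|-r/4\ge3r/4$ neurons of $T$. At least $r/2$ of these are not exceptional. Let $y$ be one of them.

If the runs differ at a neuron at some positive time, then either they differ at one of its presynaptic neurons one step earlier, or it has a synapse in $S$ from a neuron that has just fired in both runs. The runs agree at time 0. Tracing back from $y$, we therefore find $h<t$ and a synapse $(u,v)\in S$ such that $u$ fires at time $t-h-1$ and a walk of length $h$ leads from $v$ to $y$. The pair $(v,y)$ lies in some relation, of type $(h,a)$ say. Since $y$ is not exceptional, $(u,v)\in E_{h,a}$.

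Through any one relation, a synapse accounts in this way for at most $g$ neurons $y$. Summing over the relations, each with its own $g$ and type, and using (5),
$$\frac r2\le\sum_Rg\,|S\cap E_{h,a}|\le2^t\,r\Lambda\,p(S).$$
This proves the claim.

(D) *Summing over a lifetime.* The *cost* of a presentation is the price of the set of synapses that it changes. By Definition 3(B) the expected total cost is at most $\lambda t^2$.

Consider the $q$th presentation, where $q\le C/2$. Condition on the earlier presentations and on the random bits of the procedure. The next pair $(i,j)$ is uniform among the pairs of an unused cue and an unused target, and more than $C/2$ of each remain. Call $(i,j)$ *cheap* if presenting it would realize $i\to j$ at cost less than $\beta/2$.

If $(i,j)$ and $(i,j')$ are both cheap, the two resulting settings differ on a set of price less than $\beta$. By (C), for fixed $j\ne j'$ this happens for at most half of the unused cues $i$. The number of cheap pairs among $(i,j)$ and $(i,j')$ is thus at most $\frac32$ on average over $i$. Averaging also over $j\ne j'$ shows that the next pair is cheap with probability at most $\frac34$.

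With probability at least $\frac12$ the procedure has not failed before the $q$th presentation. So with probability at least $\frac18$, that presentation either is the first failure or costs at least $\beta/2$. The probabilities of a first failure sum over $q$ to at most $\frac12$. Hence
$$\frac\beta2\Big(\frac{\lfloor C/2\rfloor}8-\frac12\Big)\le\lambda t^2 .$$
This gives $C\le2^{t+6}t^2\lambda\Lambda+9$, as required. ∎

**Corollary 4.1** *Let $N^\delta\le d\le N$. Suppose the synapses among $N$ neurons are present independently, each with probability at most $d/N$, and that all expected degrees are at most $d/2$. Then with probability $1-o(1)$ every code that is learnable with wear $\lambda$ on the resulting graph has size $O(\lambda d^{t+1})$.*

**Proof** By Proposition 1(iii), all degrees are at most $d$ with probability $1-o(1)$. Put $\Delta=\lceil3/\delta\rceil$. The expected number of sets of size $j\le N/d^2$ that span at least $\Delta j$ synapses is at most
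$$N^j\binom{j^2}{\Delta j}\Big(\frac dN\Big)^{\Delta j}\le N^j\Big(\frac{ejd}{\Delta N}\Big)^{\Delta j}\le(Nd^{-\Delta})^j\le N^{-2j}.$$
So the cohesion is at most $\Delta$ with probability $1-o(1)$, and the Theorem applies. ∎

This covers the graphs $G_{n,d/2}$ and $G_{n,d/2,d/2}$ of [V17]. For $t=1$ and $t=2$ it gives the orders $d^2$ and $d^3$ that are obtained there with arbsets, up to logarithmic factors.

## XIII. Conclusion

On random wiring, and for learning with bounded wear, the exponents obtained with arbsets in [V17] cannot be improved by any choice of assemblies. Assemblies help when the wiring contains dense subgraphs for them to occupy, and they are then worth a factor of $\Delta$ for each relay layer. By Corollary 1.2 the optimum can be reached with weak synapses alone.

The results are asymptotic, and the constants and logarithms are too large to support numerical claims about cortex. The Convergent Mechanism also needs feedback connections that mirror its fixed synapses, which the Expansive Mechanism does not. By Theorem 2(c), some learning before the last step is unavoidable if the exponent $t+1$ is to be exceeded.

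One question remains open. Theorem 2 holds for arbitrary learning, while Theorem 4 charges for rewriting. It shows that to reach capacity $d^{t+1+\gamma}$ on a random graph, some synapse must be changed $\Omega(d^\gamma)$ times in expectation. For $t\ge2$ we do not know whether unlimited rewriting can achieve this for any constant $\gamma>0$.
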